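# Identification and estimation beyond the censoring limit for linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a stationary linear process observed only below a fixed limit, with unknown coefficients and an unknown continuous innovation law. For independent data, the distribution above the limit cannot be recovered. We show that linear dependence of infinite range removes this barrier in two nonparametric classes. In the first class the coefficients are nonnegative and summable against a logarithmic weight, and the innovations are bounded below. If the limit lies inside the support, an unbounded process is identified within this class if and only if infinitely many coefficients are nonzero. No causality, invertibility or moments are needed, and random fields are covered. In the second class the filter is causal and invertible with arbitrary signs, and the innovations have an exponential moment. Here we also require a summability condition and that long uncensored runs be possible. For time series with finite variance we obtain estimators that are strongly consistent on the whole line. For autoregressions with all moments finite, the mean is estimated at rate $n^{-1/2+\eta}$ for any $\eta>0$, while $n^{-1/2}$ is in general unattainable in the minimax sense. For positive first-order autoregressions whose innovation density is smooth and positive at the origin, we find the minimax rate for conditional quantiles above the limit.

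**Keywords** Censored data · Detection limit · Linear process · Identifiability · Conditional quantile estimator · Minimax rate

## 1 Introduction

Many dependent series are recorded by instruments with a limited range. A standard example is a sequence of concentration measurements subject to a detection limit. The quantities of interest, such as the mean concentration (Shumway et al. 1989) or a high quantile, usually involve the part of the distribution that is never observed.

To describe such data, let
$$T_i=\sum_{j\in\mathbb Z^d}a_j\varepsilon_{i-j},\qquad Y_i=T_i\wedge\tau,\qquad i\in\mathbb Z^d,\tag{1}$$
where the $\varepsilon_j$ are iid with law $\nu$ and $\tau$ is a known limit. Only the $Y_i$ are observed. The filter $a=(a_j)$, the law $\nu$ and the distribution function (df) $F$ of $T_0$ are unknown. Time series correspond to $d=1$. Random censoring is treated in Corollary 1.

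Nonparametric methods for censored dependent data are mostly built on the Kaplan–Meier estimator; see Ying and Wei (1994), Cai (2001) and Anevski (2016). Liang and de Uña-Álvarez (2011) studied the conditional quantile estimator of Ould-Saïd (2006) under α-mixing, and mentioned detection limits and ARMA processes as examples. Their results concern quantiles below the right endpoint of the observed times. No theory that includes the iid case can avoid this restriction. We ask whether it is still needed when the data really are dependent.

Work on censored time series usually gets past the limit by specifying a parametric family. Robinson (1982), Zeger and Brookmeyer (1986), Park et al. (2007) and Plevrakis (2021) use Gaussian models, and Valeriano et al. (2024) use Student innovations. In regression, tail information can be borrowed from lightly censored covariate values (Van Keilegom and Akritas 1999; Lewbel and Linton 2002; Chen et al. 2005). That device reaches only as far as the regression function can be moved down. For an autoregression with nonnegative coefficients and innovations, it gives nothing about $\nu$ beyond $\tau$.

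The closest result in spirit is that of Kwaśnicki (2020), who proved a conjecture of Chaumont and Doney (2020): a random walk that can enter the positive half-line is determined by the restrictions of its marginal laws to that half-line. There the convolution powers of the step law are given. In (1), each observation combines infinitely many innovations with unknown weights. For uniqueness of the filter without censoring, see Cheng (1992).

Our main result, Theorem 1, concerns nonnegative filters with $\sum a_j\ln(2+|j|)<\infty$ and continuous innovations bounded below. Within this class, if infinitely many $a_j$ are nonzero, the censored process determines $a$ and $\nu$, however small the positive probability of an uncensored value may be. Theorem 2 is a counterpart for signed filters under the stronger conditions listed in the abstract. Neither theorem uses a Markov property, and we know of no earlier published results of this kind. Theorem 3 gives consistent estimators. Theorems 4 and 5, which are restricted to autoregressions, measure the statistical cost of the censoring.

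The estimators and theorems are stated in Sect. 2 and proved in Sect. 3. Auxiliary lemmas are in the Appendix.

We write $A=\sum_ja_j$ and $m_r=E\varepsilon_0^r$. The symbol $*$ denotes convolution, and $c_0$ is the space of arrays tending to zero, with the supremum norm $\|\cdot\|$. The letters $C,c$ stand for positive constants that need not be the same at each occurrence.

## 2 Estimators and main results

We consider two classes of models $(a,\nu)$.

- **Class $\mathcal P$.** Here $d\ge1$, $0\le a_j\le a_0=1$, $\sum_ja_j\ln(2+|j|)<\infty$, the support of $\nu$ is bounded below, and the series (1) converges a.s.
- **Class $\mathcal S$.** Here $d=1$, $a_0=1$, $a_j=0$ for $j<0$, $\sum_jj|a_j|<\infty$, $a(z)=\sum_ja_jz^j$ has no zero in $|z|\le1$, and $Ee^{\lambda|\varepsilon_0|}<\infty$ for some $\lambda>0$.

In $\mathcal P$, the condition $a_0=\max_ja_j=1$ only fixes the scale and the labelling of the innovations.

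For a filter as in $\mathcal S$, Wiener's lemma and $(1/a)'=-a'/a^2$ give $1/a(z)=1-\sum_{j\ge1}\pi_jz^j$ with $\sum_jj|\pi_j|<\infty$. Thus $T_i=\sum_j\pi_jT_{i-j}+\varepsilon_i$, and iteration yields
$$T_{i+k}=R_{i,k}+\sum_{j\ge1}w_{kj}T_{i+1-j},\qquad R_{i,k}=\sum_{j=0}^{k-1}a_j\varepsilon_{i+k-j},\qquad w_{kj}=\sum_{t=1}^ka_{k-t}\pi_{t+j-1}.\tag{2}$$
Put $R_k=R_{0,k}$. The conditional $p$-quantile of $T_i$ given $(T_{i-1},T_{i-2},\ldots)=x$ is $\xi_p(x)=\sum_j\pi_jx_j+\zeta_p$, where $\zeta_p$ is the $p$-quantile of $\nu$.

### 2.1 Identification

The following conditions concern the true model only.

- (A1) $\nu$ has no atoms.
- (A2) $P(A\varepsilon_0<\tau)>0$.
- (A3) Infinitely many $a_j$ are nonzero.

*Remark 1* In $\mathcal P$, the left endpoint of $F$ is $A\inf\operatorname{supp}\nu$, so (A2) just says that $P(T_0<\tau)>0$. In $\mathcal S$, (A2) makes long uncensored runs possible. Under (A1) it holds if $\tau\ge ET_0$, and it holds for every $\tau$ if $\nu$ is unbounded below. Condition (A3) holds for every causal ARMA process whose autoregressive part does not cancel.

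**Theorem 1** *Let $(a,\nu)\in\mathcal P$ satisfy (A1) and (A2).*

*(i) Suppose that (A3) holds. If $(a',\nu')\in\mathcal P$ gives the same law to $(Y_i)$, then $a'$ is a translate of $a$ and $\nu'=\nu$. In particular, both models give the same law to $(T_i)$.*

*(ii) If (A3) fails and $\nu$ has unbounded support, then some $(a,\nu')\in\mathcal P$ satisfying (A1) and (A2) gives the same law to $(Y_i)$ and has a different $F$.*

**Theorem 2** *Let $(a,\nu)\in\mathcal S$ satisfy (A1)–(A3). If $(a',\nu')\in\mathcal S$ gives the same law to $(Y_i)$, then $(a',\nu')=(a,\nu)$.*

**Corollary 1** *Theorems 1(i) and 2 remain true when $Y_i$ is replaced by $(T_i\wedge C_i,I(T_i\le C_i))$, provided that in each model $(C_i)$ is independent of $(T_i)$ and $P(C_i>\tau,\ i\in\Lambda)>0$ for all finite $\Lambda$. The law of $(C_i)$ is otherwise arbitrary and may differ between the models.*

### 2.2 Strong uniform convergence

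From now on $d=1$ and we observe $Y_1,\ldots,Y_n$. Every estimator is given a fixed arbitrary value when its definition does not apply. According to the class used, let $\mathcal C_M$, $M=1,2,\ldots$, be
$$\Big\{(a,\nu)\in\mathcal P:\sum a_j\ln(2+|j|)\le M,\ \varepsilon_0\ge-M,\ E\varepsilon_0^2\le M\Big\}$$
or
$$\Big\{(a,\nu)\in\mathcal S:\sum j|a_j|\le M,\ \sum j|\pi_j|\le M,\ Ee^{|\varepsilon_0|/M}\le2\Big\}.$$
These sets are compact for $\ell^1$ convergence of $a$ and weak convergence of $\nu$.

Enumerate as $g_1,g_2,\ldots$ the functions $\cos(u\cdot y)$ and $\sin(u\cdot y)$ with $u\in\mathbb Q^m$, $m\ge1$. With $m,u$ those of $g_l$, put
$$\Delta_n(a,\nu)=\sum_l\frac{2^{-l}}{m+\|u\|_1}\Big|\frac1n\sum_{i=0}^{n-m}g_l(Y_{i+1},\ldots,Y_{i+m})-E_{a,\nu}\,g_l(Y_1,\ldots,Y_m)\Big|.$$
Take the smallest $M$ with $\inf_{\mathcal C_M}\Delta_n<n^{-1/6}$. In a fixed dense sequence of $\mathcal C_M$, take the first model with $\Delta_n<n^{-1/6}$. Let $F_n$ and, in $\mathcal S$, $\xi_{pn}$ be its df and conditional quantile function.

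**Theorem 3** *Let $(a,\nu)$ belong to the class used and satisfy (A1)–(A3) and $E\varepsilon_0^2<\infty$. Then*
$$\sup_{t\in\mathbb R}|F_n(t)-F(t)|\to0\quad a.s.$$
*In $\mathcal S$, if $\nu$ has a unique $p$-quantile, then also $\sup_{\|x\|\le x_0}|\xi_{pn}(x)-\xi_p(x)|\to0$ a.s. for every $x_0<\infty$.*

No rate is claimed for this general estimator. For autoregressions we now give explicit estimators with rates.

### 2.3 Rates for moments

Fix an integer $q\ge2$ and assume the following.

- (B1) $T_i=\sum_{j=1}^{\ell}\pi_jT_{i-j}+\varepsilon_i$ is a causal stationary autoregression with $\pi\ne0$, and (A1), (A2) hold. Here $\ell$ is a known upper bound for the order.
- (B2) $E|\varepsilon_0|^q<\infty$ and $E|Y_0|^{2q}<\infty$.

The second part of (B2) is automatic for nonnegative data.

Put $X_i=(Y_i,\ldots,Y_{i-\ell+1})$ and $w_k=(w_{k1},\ldots,w_{k\ell})$. Let $\hat\pi$ be the root-$n$ consistent estimator of Lemma 5, and compute $\hat a_k,\hat w_k$ from it. With $\varphi_j(x)=(\tau-x)_+^j/j!$ and $\mathcal J=\{\ell\le i\le n/2:\max X_i<\tau\}$, define
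$$\hat I_{j,k}=\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\varphi_j(Y_{i+k}-\hat w_k\cdot X_i).$$
Let $h=n^{-1/(2q)}$, $h_l=h(\ln n)^{-l}$ and $k_l=\max\{k:|\hat a_k|>h_l\}$. The estimators $\hat m_1,\ldots,\hat m_{q-1}$ solve the linear system
$$\hat I_{q,k+1}-\hat I_{q,k}=\sum_{r=1}^{q-1}\frac{(-\hat a_k)^r}{r!}\,\hat I_{q-r,k}\,\hat m_r,\qquad k=k_1,\ldots,k_{q-1}.\tag{3}$$

**Theorem 4** *Let $1\le r<q$.*

*(i) Under (B1) and (B2), $\hat m_r-m_r=O_P\big(n^{-(q-r)/(2q)}(\ln n)^C\big)$.*

*(ii) Let $\tau>0$, $0<\theta<1$ and $T_i=\rho T_{i-1}+\varepsilon_i$, where $\rho\in(0,e^{-\tau/\theta})$ is known. For some $c>0$,*
$$\liminf_n\ \inf_{\tilde m}\ \sup_\nu P\big(|\tilde m-m_r|\ge c\,n^{-(q-r)/(2q-\theta)}\big)\ge1/4.$$
*The infimum is over all estimators. The supremum is over laws on $[0,\infty)$ satisfying (A1), (A2) and $m_q\le2\,q!$. If the last constraint is replaced by $Ee^{\varepsilon_0/2}\le3$, the same bound holds with the rate $n^{-1/2}(\ln n)^{r-\theta/2}$.*

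*Remark 2* The mean $ET_0$ is estimated by $\hat m_1/(1-\sum\hat\pi_j)$ at the rate of $\hat m_1$. If all moments are finite, a large $q$ gives the rate $n^{-1/2+\eta}$. Part (i) is a pointwise statement and part (ii) is a minimax statement. Since $\theta$ can be arbitrarily small, no exponent larger than $(q-r)/(2q)$ holds uniformly over these moment classes for every $\rho$.

### 2.4 Minimax rate for the conditional quantile

Let $T_i=\rho T_{i-1}+\varepsilon_i$, where $\varepsilon_i$ has a density $f$ on $[0,\infty)$. Then $\xi_p(x)=\rho x+\zeta_p$. Fix $p,\rho_0\in(0,1)$, integers $k,s\ge1$, and $0<t_0<t_1$ such that
$$\rho_0^kt_1<\tau<\rho_0^{k-1}t_0.\tag{4}$$
When $\rho=\rho_0$, a shock with size in $[t_0,t_1]$ therefore needs $k$ steps to decay below the limit. Let $\mathcal A_B$ consist of the pairs $(\rho,f)$ satisfying the following.

- (C1) $1/B\le\rho\le\rho_0$, $E\varepsilon_0\le B$ and $\zeta_p\in[t_0,t_1]$.
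- (C2) $f\in C^s[0,\infty)$, $|f^{(j)}|\le B$ for $0\le j\le s$, and $f\ge1/B$ on $[0,t_1+1]$.

In this class $\xi_p(x)>\tau$ for every $x\ge0$.

Put $u_0=B^{-k}t_0$, $u_1=\rho_0^kt_1$ and $\eta=(\tau-u_1)/4$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,\tau-2\eta]$ and to 0 on $[\tau-\eta,\infty)$. With $\mathcal N=\{1\le i<n-k:\eta/2\le Y_i\le\eta\}$ and $g_z(x)=\chi(x)e^{-zx}$, define
$$\hat\rho=\rho_0\wedge\min_{i\in\mathcal N}\frac{Y_{i+1}}{Y_i},\qquad \hat L_j(z)=\frac1{|\mathcal N|}\sum_{i\in\mathcal N}g_z(Y_{i+j}-\hat\rho^jY_i),\quad j=k,k+1.$$
Let $K\in C_c^\infty(-1,1)$ have integral 1 and vanishing moments of orders $1,\ldots,s$. Put $\tilde K(z)=\int e^{-zx}K(x)\,dx$ and now let $h=n^{-1/(2s+2k+1)}$. For a large constant $\sigma$ depending only on the class and on $\chi$, write
$$\mathcal I[G](u)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\sigma}e^{zu}G(z)\tilde K(hz)\frac{dz}z.$$
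The estimator is $\hat\xi_p(x)=\hat\rho x+\hat\rho^{-k}\hat u$, where
$$\hat H=\operatorname{Re}\,\mathcal I\Big[\frac{\hat L_{k+1}}{\hat L_k}I(|\hat L_k|\ge n^{-1/2})\Big],\qquad \hat u=u_0+\int_{u_0}^{u_1}I(\hat H(u)<p)\,du.$$

**Theorem 5** *Assume (4), let $B$ be sufficiently large and put $r_n=n^{-(s+1)/(2s+2k+1)}$. For every $x_0<\infty$,*
$$\sup_{|x|\le x_0}|\hat\xi_p(x)-\xi_p(x)|=O_P(r_n)\quad\text{uniformly over }\mathcal A_B.$$
*Conversely, for some $c>0$ and every $x$,*
$$\liminf_n\ \inf_{\tilde\xi}\ \sup_{\mathcal A_B}P\big(|\tilde\xi-\xi_p(x)|\ge c\,r_n\big)\ge1/4.$$

*Remark 3* The rate is of the ordinary smooth deconvolution type (Fan 1991), with one degree of ill-posedness for each censored step. The minimum ratio is due to Davis and McCormick (1989), the truncated denominator follows Neumann (1997), and the inversion of $\hat H$ is a rearrangement as in Dette and Volgushev (2008).

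## 3 Proof of main results

*Proof of Theorem 1* (ii) Choose $M$ so large that $\varepsilon_j>M$ forces $T_i>\tau$ whenever $a_{i-j}>0$. Replacing each $\varepsilon_j$ by $\varepsilon_j+I(\varepsilon_j>M)$ leaves every $Y_i$ unchanged. It never decreases $T_0$ and increases it with positive probability, so it changes $F$.

(i) By Remark 1, the two marginal laws have the same left endpoint, which is below $\tau$. Subtracting it, we may assume that $\inf\operatorname{supp}\nu=\inf\operatorname{supp}\nu'=0<\tau$.

We work with the exponentially tilted laws $Q_S,Q_S'$ of Lemma 4. Under them the innovations are still independent, but tend to zero at infinity. We also use the implication
$$g\ge0,\quad a*g=a\quad\Longrightarrow\quad g\text{ is the unit mass at }0.\tag{5}$$
To see this, sum both sides to get $\sum g_j=1$. The Fourier transform of $a$ does not vanish near the origin, so $\sum_jg_j(1-\cos(j\cdot u))=0$ for all small $u$. This proves (5).

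*Step 1. The filters agree.* Take $S=\emptyset$. By (A1) there is $x\in\operatorname{supp}\nu\cap(0,\tau)$. The array $xa$ has norm less than $\tau$ and lies in the support of $T$ under $Q_\emptyset$. By Lemma 4(b), it also lies in the support of $T$ under $Q'_\emptyset$.

Hence $xa$ is a uniform limit of arrays $a'*g^{(n)}$, where $g^{(n)}$ has entries in $\operatorname{supp}\nu'$. Since $0\le g^{(n)}\le a'*g^{(n)}$, a subsequence converges pointwise and boundedly. Its limit $g$ has entries in $\operatorname{supp}\nu'\cap[0,x]$ and satisfies $xa=a'*g$.

In particular $\operatorname{supp}\nu'$ meets $(0,\tau)$. We may therefore exchange the models and obtain $x'a'=a*g'$ with $x'>0$ and $g'\ge0$. By (5), $g*g'$ is concentrated at one point, and so is $g$. Both filters have maximum 1, so they are translates of each other. From now on we take $a'=a$; the tilting parameters $t_j$ are then the same in both models.

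*Step 2. The innovation laws are proportional near zero.* Keep $S=\emptyset$ and put $Z=T-\varepsilon_0a$, which is independent of $\varepsilon_0$. For $0<\delta<\tau/2$, let
$$D_\delta=\{\|T-T_0a\|<\delta\}=\{\|Z-Z_0a\|<\delta\}.$$
The event $D_\delta\cap\{Z_0<\tau/2\}$ has positive probability by Lemma 4(a). On it, $Z_0$ is bounded by a constant that tends to zero with $\delta$. Otherwise the compactness argument of Step 1 would give $g\ge0$ with $g_0=0$ and $a*g=xa$ for some $x>0$, contrary to (5).

Consequently, for continuous $\psi$ with compact support in $[0,\tau/2)$,
$$E_{Q_\emptyset}[\psi(T_0);D_\delta]=Q_\emptyset(D_\delta,\,Z_0<\tau/2)\Big(\int\psi\,d\nu_{t_0}+o(1)\Big),\qquad\delta\to0.$$
The same holds in the primed model. On $D_\delta\cap\{T_0<\tau/2\}$ we have $\|T\|<\tau$. By Lemma 4(b), the ratio of the left sides for two test functions is the same in both models. Letting $\delta\to0$ shows that $\nu=\kappa\nu'$ on $[0,\tau/2)$ for some $\kappa>0$.

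*Step 3. Removing the distant innovations.* Suppose that $\nu\ne\kappa\nu'$, and put $b=\inf\operatorname{supp}(\nu-\kappa\nu')\ge\tau/2$. Choose a finite set $S\ni0$ with
$$2b\sum_{i\notin S}a_i<\tau/4.\tag{6}$$
Let $v_j=(a_{i-j})_{i\notin S}$ and $V=\operatorname{span}\{v_j:j\in S\}$. By (A3), $v_0\ne0$.

The unit sphere of $V$ is compact in $c_0$. Hence there is a finite $\Lambda_0\subset S^c$ such that $\|v\|=\max_{i\in\Lambda_0}|v(i)|$ for all $v\in V$. Choose weights $u_i\in[1,2]$ so that the functional $U(y)=\sum_{i\in\Lambda_0}u_iy_i$ takes different values at different vectors among the $v_j$, $j\in S$. Put $\gamma_j=U(v_j)$ and $D=\{y:\operatorname{dist}(y,V)<\tau/8\}$. The triangle inequality gives
$$y\ge0,\quad y\in D,\quad U(y)<\tau/4\quad\Longrightarrow\quad\|y\|<\tau/2.\tag{7}$$

Write
$$\bar T=(T_i)_{i\notin S}=\sum_{j\in S}\varepsilon_jv_j+W,\qquad W=\sum_{j\notin S}\varepsilon_jv_j.$$
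Then $\bar T\in D$ if and only if $W\in D$. Define the measure
$$N(\cdot)=Q_S\big(U(W)\in\cdot\,,\ U(W)<\tau/4,\ W\in D\big),$$
and define $N'$ similarly. Both have 0 in their support.

On the event defining $N$, (7) gives $\varepsilon_j\le W_j<b$ for every $j\notin S$. Given that all these innovations are below $b$, their joint law is the same under $Q_S$ and $Q'_S$. Thus $N'$ is a positive multiple of $N$.

For $j\in S_+=\{j\in S:\gamma_j>0\}$, let $\mu_j$ and $\mu_j'$ be the images of $e^{-t_jx}\nu(dx)$ and $\kappa e^{-t_jx}\nu'(dx)$ under $x\mapsto\gamma_jx$. On $[0,\tau/4)$, the measure $Q_S(U(\bar T)\in\cdot\,,\bar T\in D)$ is a positive multiple of $N*(*_{j\in S_+}\mu_j)$. By (7) and Lemma 4(b), there is $\kappa_1>0$ such that
$$N*\mu=0\ \text{ on }[0,\tau/4),\qquad\text{where }\mu=\mathop{*}_{j\in S_+}\mu_j-\kappa_1\mathop{*}_{j\in S_+}\mu'_j.$$
Lemma 1 now gives $\mu=0$ on $[0,\tau/4)$. The measures $\mu_j$ and $\mu'_j$ agree near zero and have zero in their support, so $\kappa_1=1$.

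*Step 4. A contradiction.* Put $\sigma_j=\mu_j-\mu'_j$, whose support begins at $\gamma_jb$. Let $\gamma=\min_{j\in S_+}\gamma_j$. By (6), $\gamma b\le\gamma_0b<\tau/4$. Expanding the convolution product gives
$$\mu=\sum_{j\in S_+}\sigma_j*\Big(\mathop{*}_{l\ne j}\mu_l\Big)+\text{terms with at least two factors }\sigma_j.$$
The support of each term begins strictly to the right of $\gamma b$, except for the terms of the displayed sum with $\gamma_j=\gamma$.

For these indices the vectors $v_j$ coincide, by the choice of $U$. So do the parameters $t_j=\sum_{i\notin S}s_ia_{i-j}$. The exceptional terms are therefore identical and cannot cancel. By Lemma 1, $\inf\operatorname{supp}\mu=\gamma b<\tau/4$, which contradicts Step 3.

Hence $\nu=\kappa\nu'$ everywhere, and comparing total masses gives $\kappa=1$. Since the filters have the same sum, the endpoints subtracted from the two innovation laws were also equal. □

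*Proof of Theorem 2* Choose $u\in\operatorname{supp}\nu$ and $\eta>0$ with $Au+3\eta\|a\|_1<\tau$. By (A1) there is $u'\in\operatorname{supp}\nu$ with $0<|u'-u|<\eta$. For a sequence $\omega=(\omega_j)_{j\le0}$ with values in $\{u,u'\}$, put $y=a*\omega$. Then $y_i+\eta<\tau$ for all $i\le0$, and (2) gives
$$w_k(y):=\sum_{j\ge1}w_{kj}y_{1-j}=\sum_{j\ge k}a_j\omega_{k-j}.$$

*Step 1. Conditioning on a long run.* For $0<\delta<\eta$, let $B_L=\{|Y_i-y_i|<\delta,\ -L<i\le0\}$. On $B_L$ these observations are uncensored.

Require that $|\varepsilon_j-\omega_j|<\delta/(2\|a\|_1)$ for $-L-L_0<j\le0$. The largest contribution of the earlier innovations to $|T_i-y_i|$, $-L<i\le0$, has mean at most $C\sum_{j>L_0}j|a_j|$. For large $L_0$ this mean is below $\delta/4$. Markov's inequality and independence give $P(B_L)\ge c_\delta^L$ with $c_\delta>0$.

Since $T_0$ has an exponential moment, Jensen's inequality gives, for a small $\lambda>0$ and all $i$,
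$$E(|T_i|\mid B_L)\le\lambda^{-1}\ln\big(Ee^{\lambda|T_0|}/P(B_L)\big)\le C_\delta L.$$
It follows that
$$E\Big(\Big|\sum_jw_{kj}T_{1-j}-w_k(y)\Big|\ \Big|\ B_L\Big)\le\delta\sum_j|w_{kj}|+C_\delta L\sum_{j>L}|w_{kj}|.$$
The right side tends to zero as $L\to\infty$ and then $\delta\to0$. The event $B_L$ has the same probability in the primed model, so the same bound holds there with $w'_k(y)=\sum_jw'_{kj}y_{1-j}$. As $R_k$ is independent of $B_L$, we obtain
$$(R_k+w_k(y))\wedge\tau\ \overset{\mathcal D}=\ (R'_k+w'_k(y))\wedge\tau,\qquad k\ge1.\tag{8}$$

*Step 2. The filters agree.* Take $k=1$ and $0<p<\nu(-\infty,u+\eta]$. Then $\zeta_p+w_1(y)<\tau$, so (8) gives $\zeta_p+w_1(y)=\zeta'_p+w'_1(y)$. Thus $\sum_j((\pi-\pi')*a)_j\,\omega_{1-j}$ does not depend on $\omega$. Changing one coordinate of $\omega$ at a time gives $(\pi-\pi')*a=0$. Hence $\pi=\pi'$ and $a=a'$.

*Step 3. The innovation laws agree.* Now $w_k(y)=w_k'(y)\to0$. By (8), each $\psi\in C_c^\infty(-\infty,\tau)$ satisfies $E\psi(R_k)=E\psi(R'_k)$ for all large $k$, and so do its derivatives.

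The variable $R_{k+1}$ has the law of $R_k+a_k\varepsilon_0$. Suppose that $r$ is the first order with $m_r\ne m'_r$. Expand $E\psi(R_{k+1})$ by Taylor's formula in both models and subtract. This gives
$$a_k^r(m_r-m'_r)E\psi^{(r)}(R_k)=O(|a_k|^{r+1}).$$
Letting $k\to\infty$ along indices with $a_k\ne0$ yields $E\psi^{(r)}(T_0)=0$ for all such $\psi$. The law of $T_0$ therefore has a polynomial density on $(-\infty,\tau)$. This density is integrable, so it vanishes, contrary to $P(B_1)>0$. Thus all moments agree, and the exponential moment gives $\nu=\nu'$. □

*Proof of Corollary 1* Let $\Lambda$ be finite, $t_i<\tau$, and $D=\{T_i\wedge C_i>t_i,\ i\in\Lambda\}$. This observable event is the intersection of $D_T=\{T_i>t_i,\ i\in\Lambda\}$ and an event of positive probability determined by $(C_i)$. So $P(D)=0$ if and only if $P(D_T)=0$.

If $P(D)>0$, then $T_l$ and $C_l$ are independent given $D$, and $P(C_l>\tau\mid D)>0$. The product-limit formula then recovers $P(T_l>t\mid D)=P(T_l>t\mid D_T)$ for $t<\tau$. Induction on $|\Lambda|$ shows that the observed law determines the law of $(T_i\wedge\tau)$. □

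*Proof of Theorem 3* Replacing $\varepsilon_j$ by an independent copy $\varepsilon_j^*$ changes the inner sum for $g_l$ in $\Delta_n$ by at most $\|u\|_1|\varepsilon_j-\varepsilon_j^*|\sum_{i=1}^n|a_{i-j}|$. Moreover, $\sum_j(\sum_{i=1}^n|a_{i-j}|)^2\le n\|a\|_1^2$. The Efron–Stein inequality bounds the variance of that sum by $Cn\|u\|_1^2$. The bias of the average is at most $m/n$. Thus $E\Delta_n^2\le C/n$ at the true model.

It follows that $P(\Delta_n>n^{-1/5})$ is summable along the squares. Between consecutive squares, $\Delta_n$ changes by $O(n^{-1/2})$. So $\Delta_n=o(n^{-1/6})$ a.s. at the true model, and the selected models eventually lie in one compact set $\mathcal C_M$.

On $\mathcal C_M$, the finite-dimensional laws of $(T_i)$ depend continuously on the model, as one sees by coupling the innovations through their quantile functions. Every limit point of the selected models therefore gives the true law to $(Y_i)$. By Theorem 1 or 2, it has the true $F$. Since $F$ is continuous, Pólya's theorem gives the first assertion.

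In $\mathcal S$, the selected $\pi$ converges to the true one in $\ell^1$ and the selected $\nu$ converges weakly. This gives the second assertion. □

*Proof of Theorem 4* (i) Put $I_{j,k}=E\varphi_j(R_k)$ and $I_j=E\varphi_j(T_0)>0$. Since $\varphi_1$ is Lipschitz, Taylor's formula gives
$$I_{q,k+1}-I_{q,k}=\sum_{r=1}^{q-1}\frac{(-a_k)^r}{r!}I_{q-r,k}\,m_r+O(|a_k|^q).\tag{9}$$

*Step 1. The selected lags.* The quantities $a_k,w_k$ and their gradients in $\pi$ decay geometrically, uniformly near the true $\pi$. By Lemma 5,
$$\sup_k\big(|\hat a_k-a_k|+|\hat w_k-w_k|\big)=O_P(n^{-1/2}).\tag{10}$$
With probability tending to one, therefore, $k_l\le C\ln n$ and $|a_j|\le2h_l$ for all $j>k_l$.

Since $\pi\ne0$, the recursion $a_j=\sum_i\pi_ia_{j-i}$ can be solved backwards. Doing so $\ell+1$ times gives $|a_j|\le Ch_l$ for $j\ge k_l-\ell$. By (2), with probability tending to one,
$$h_l<|\hat a_{k_l}|\le Ch_l,\qquad |w_{k_l}|+|w_{k_l+1}|\le Ch.\tag{11}$$

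*Step 2. The empirical averages.* We claim that, for $1\le j\le q$ and $k\in\{k_l,k_l+1\}$,
$$\hat I_{j,k}-I_{j,k}=O_P(n^{-1/2}\ln n+h^j).\tag{12}$$
The ratio $|\mathcal J|/n$ has a positive limit by ergodicity and Lemma 5. Also $n^{-1}\sum_{i\le n}|Y_i|^q=O_P(1)$. Hence, by (10), replacing $\hat w_k$ by $w_k$ costs $O_P(n^{-1/2})$.

Next, $|\varphi_j(t\wedge\tau-w)-\varphi_j(t-w)|\le|w|^j$ for all $t,w$. By (11), replacing $Y_{i+k}$ by $T_{i+k}$ costs $O_P(h^j)$.

What remains is the average of $\varphi_j(R_{i,k})-I_{j,k}$ over $\mathcal J$. The event $\{i\in\mathcal J\}$ is independent of $R_{i,k}$, and on it $\varphi_j(R_{i,k})\le C(1+|Y_{i+k}|+|X_i|)^q$. By (B2), $E\varphi_j(R_k)^2$ is therefore bounded in $k$. The variables $I(i\in\mathcal J)(\varphi_j(R_{i,k})-I_{j,k})$ are centred, and they are uncorrelated at distances of at least $k$. Their sum has second moment at most $Cnk$. Adding these bounds over $k\le C\ln n$ proves (12).

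*Step 3. Solving the system.* Recall that $n^{-1/2}=h^q$. By (9)–(12), the true moments satisfy (3) up to an error $O_P(h^q\ln n)$. By (2) and (11), $I_{j,k_l}=I_j+O_P(h)$ for $j<q$.

Put $z_l=-\hat a_{k_l}/h$ and $x_r=h^rI_{q-r}(\hat m_r-m_r)/r!$. Then (3) becomes
$$\sum_{r=1}^{q-1}\big(z_l^r+O_P(h)\big)x_r=O_P(h^q\ln n),\qquad l=1,\ldots,q-1.$$
By (11), $|z_l|$ has exact order $(\ln n)^{-l}$. The Vandermonde matrix $(z_l^r)$ thus has an inverse of norm at most $(\ln n)^C$, and the perturbation $O_P(h)$ is negligible. Hence $x_r=O_P(h^q(\ln n)^C)$, which proves (i).

(ii) Let $E_i$ be standard exponential and $B_i$ Bernoulli($w$) variables, all independent. We compare the innovations $E_i$ with $E_i+MB_i$, where
$$M=\tau\sum_{t=0}^{m-1}\rho^{-t},\qquad w=\tfrac14(nM^\theta)^{-1/2}.$$
The integer $m\to\infty$ will be chosen so that $M^\theta\le n$ and $wM\to0$. Since $\rho^\theta<e^{-\tau}$, we have $me^{\tau m}\le M^\theta$ for large $m$. The two laws of $T_0$ are at total variation distance at most $wM/(1-\rho)\to0$, so we may set $B_i=0$ for $i\le0$.

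Compare one shock of size $M$ at time $j$ with shocks of size $\tau$ at times $j,\ldots,j+m-1$. Their effects on $T_i$ are equal for $i\ge j+m-1$, and both force $Y_i=\tau$ for $j\le i<j+m-1$. Thus the alternative produces exactly the same censored data as the innovations $E_i+\tau n_i$, where $n_i=\sum_{t=0}^{m-1}B_{i-t}$.

Let $(B'_i,n'_i)$ be an independent copy of $(B_i,n_i)$. The divergence of $(E_i+\tau n_i)_{i\le n}$ from $(E_i)_{i\le n}$ satisfies
$$1+\chi^2=E\exp\Big(\tau\sum_{i=1}^n n_i\wedge n'_i\Big).$$
Only shocks $B_j$ at distance less than $m$ from a shock of $B'$ contribute, and each adds at most $m$ to the sum. Given $B'$, there are at most $2m\sum_{i\le n}B_i'$ such positions. Put $x=2mwe^{\tau m}\le1$. Integrating first over $B$ and then over $B'$ gives
$$1+\chi^2\le E\exp\Big(x\sum_{i\le n}B'_i\Big)\le e^{2nwx}\le e^{1/4}.$$
The total variation distance between the two observed laws is thus eventually below $1/2$. The $r$th moments differ by at least $wM^r$.

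For the first class, take the largest $m$ with $M\le c\,n^{1/(2q-\theta)}$. A small $c$ makes $wM^q$ small, so the constraint holds, and $wM^r$ has order $M^{r-q}$. For the second class, take the largest $m$ with $M\le\ln n$. Then $we^{M/2}\le1/4$, and $wM^r$ has order $n^{-1/2}(\ln n)^{r-\theta/2}$. Lemma 3 completes the proof. □

*Proof of Theorem 5* All bounds in Steps 1–3 are uniform over $\mathcal A_B$. Note that $r_n=h^{s+1}=n^{-1/2}h^{1/2-k}$ and $n^{-4/5}\le h^{3/2}n^{-1/2}$.

*Step 1. Preliminary estimates.* We have $P(\eta/2\le T_0\le\eta)\ge c$. To see this, restrict a fixed number of recent innovations using (C2), and bound the remainder by Markov's inequality. Since $R_j$ has a density bounded by $B$, the indicators of these events have covariances $O(\rho_0^j)$. So $|\mathcal N|\ge cn$ with probability tending to one.

Let $p_n=P(\varepsilon_0\le\eta n^{-4/5}/2)$, which has exact order $n^{-4/5}$. The number of $i\in\mathcal N$ with $\varepsilon_{i+1}\le\eta n^{-4/5}/2$ equals $|\mathcal N|p_n$ plus a martingale with variance at most $np_n$. It is therefore positive with probability tending to one. Hence
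$$\Omega_n=\{|\mathcal N|\ge cn,\ 0\le\hat\rho-\rho\le n^{-4/5}\}$$
has probability tending to one. In Steps 1–3, $L^r$ norms of random variables are taken on $\Omega_n$.

Put $L_j(z)=Eg_z(R_j)$, and let $\tilde L_j$ be $\hat L_j$ computed with the true $\rho$. Because $\chi$ vanishes on $[\tau-\eta,\infty)$, $\tilde L_j$ is the average of $g_z(R_{i,j})$ over $\mathcal N$. The corresponding centred sum splits into $j$ martingales with bounded increments. So, for $\operatorname{Re}z=\sigma$ and on $\Omega_n$,
$$|\hat L_j-\tilde L_j|\le C|z|n^{-4/5},\qquad\|\hat L_j-L_j\|_{L^8}\le Cn^{-1/2}(1+h|z|).\tag{13}$$

*Step 2. The bias.* The density $f_j$ of $R_j$ is a convolution of $j$ rescaled copies of $f$. The derivative of each copy is a positive point mass at zero plus a bounded function. By Leibniz's rule, the $j$th derivative of $\chi f_j$ is a point mass at zero, of size $\kappa_j\in[c,C]$, plus a bounded function on $[0,\tau]$. Thus $|z^jL_j(z)-\kappa_j|\le C/\operatorname{Re}z$. Fix $\sigma\ge1$ so that
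$$c|z|^{-j}\le|L_j(z)|\le C|z|^{-j},\qquad\operatorname{Re}z\ge\sigma,\quad j=k,k+1.\tag{14}$$

Let $H$ and $V$ be the df and the Laplace transform of $\rho^k\varepsilon_0$. Then $L_{k+1}-L_kV$ is the transform of a signed measure on $[\tau-2\eta,\infty)$ with total variation at most 2. Hence
$$|L_{k+1}/L_k-V|\le C|z|^ke^{-(\tau-2\eta)\operatorname{Re}z}.$$
Also $|\tilde K(z)|\le C_me^{|\operatorname{Re}z|}(1+|z|)^{-m}$ for every $m$. Moving the contour to the right shows that, for $u\in[u_0,u_1]$ and $h<\eta\wedge u_0$,
$$\mathcal I[L_{k+1}/L_k](u)=\mathcal I[V](u)=\int H(u-hx)K(x)\,dx=H(u)+O(r_n).$$

*Step 3. The stochastic error.* Put $D_j=\hat L_j-L_j$ and $\Gamma=I(|\hat L_k|\ge n^{-1/2})/\hat L_k-1/L_k$. Treating the two values of the indicator separately gives
$$|\Gamma|\le n^{1/2}(n^{-1/2}+|D_k|)^2/|L_k|^2.$$
The error in the ratio defining $\hat H$ is
$$\frac{\tilde L_{k+1}-L_{k+1}}{L_k}+\frac{\hat L_{k+1}-\tilde L_{k+1}}{L_k}+(L_{k+1}+D_{k+1})\Gamma.$$
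By (13) and (14), the last two terms have $L^2$ norm at most
$$C\big(n^{-4/5}|z|^{k+1}+n^{-1/2}|z|^{k-1/2}+n^{-1}|z|^{2k}\big)(1+h|z|)^3.$$
By Minkowski's inequality, their contribution to $\hat H(u)$ has norm at most
$$C\big(n^{-4/5}h^{-k-1}+n^{-1/2}h^{1/2-k}+n^{-1}h^{-2k}\big)\le Cr_n.$$

The first term contributes the centred average of $\psi(R_{i,k+1})$ over $\mathcal N$, where $\psi(x)=\chi(x)\mathcal I[1/L_k](u-x)$. Plancherel's identity and (14) give $\int_0^\tau|\psi|^2\le Ch^{1-2k}$. The density of $R_{k+1}$ is bounded, and the summands are uncorrelated at distances greater than $k$. So this contribution also has norm at most $Cr_n$.

We have shown that $\|\hat H(u)-H(u)\|_{L^2}\le Cr_n$ on $[u_0,u_1]$. Let $u^*=\rho^k\zeta_p$. By (C1) and (C2), $|H(u)-p|\ge c|u-u^*|$ on this interval. Therefore
$$E[|\hat u-u^*|;\Omega_n]\le\int\min\{1,Cr_n^2(u-u^*)^{-2}\}\,du\le Cr_n.$$
Together with Step 1, this proves the upper bound.

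*Step 4. The lower bound.* Take $\rho=\rho_0$. Let $f^{[0]}(x)=\lambda e^{-\lambda x}$ have $p$-quantile $t^*=(t_0+t_1)/2$. Choose $\Psi\in C_c^\infty(-1,1)$ with $\Psi^{(k-1)}(0)\ne0$, and put
$$\Phi(x)=\beta h^{s+k}\Psi((x-t^*)/h),\qquad f^{[1]}=f^{[0]}+\Phi^{(k)}.$$
For large $B$, small $\beta>0$ and large $n$, both models belong to $\mathcal A_B$. Their $p$-quantiles differ by at least $c\beta r_n$, and $\int\Phi^2=C\beta^2/n$.

We reveal $T_0$ and then generate marks as follows. Suppose that $T_i$ is known.

- If $\varepsilon_{i+1}\le t_0$, the mark records $\varepsilon_{i+1}$. This determines $T_{i+1}$.
- If $\varepsilon_{i+1}>t_0$, the mark records this event and $R_{i,k+1}$. This determines $T_{i+k+1}$, while $Y_{i+1}=\cdots=Y_{i+k}=\tau$ by (4).

The marks are iid and independent of $T_0$. The data are a function of $T_0$ and the first $n$ marks. The two laws of a mark differ only through the subdensities $g^{[0]},g^{[1]}$ of $R_{k+1}$ on $\{\varepsilon_1>t_0\}$.

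Each subdensity is a convolution of $k+1$ factors. By telescoping, $g^{[1]}-g^{[0]}$ is a sum of $k+1$ convolutions, each with a rescaled $\Phi^{(k)}$ as one factor. Move one derivative onto each of the other $k$ factors. The resulting measures have bounded total variation after multiplication by $e^{\lambda x/2}$. Young's inequality gives
$$\int(g^{[1]}-g^{[0]})^2e^{\lambda x}\,dx\le C\beta^2/n.$$
For large $n$, the difference vanishes below $\rho^k(t_0+t^*)/2$. Above that point $g^{[0]}(x)\ge ce^{-\lambda x}$, as one sees by conditioning on the first $k$ innovations. The $\chi^2$ divergence for one mark is therefore at most $C\beta^2/n$.

Finally, the two laws of $T_0$ are at total variation distance at most $J\int|f^{[1]}-f^{[0]}|+C\rho^J$ for every $J\ge1$, and this distance thus tends to zero. For small $\beta$, Lemma 3 gives the lower bound. □

## Appendix

The first three lemmas are known results. The last two are proved below.

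**Lemma 1** (Titchmarsh 1926; Hörmander 1990, Theorem 4.3.3) *If $\mu_1,\mu_2$ are nonzero finite signed measures on $[0,\infty)$, then $\inf\operatorname{supp}(\mu_1*\mu_2)=\inf\operatorname{supp}\mu_1+\inf\operatorname{supp}\mu_2$.*

The cited theorem is for compact supports, and this form follows by truncation.

**Lemma 2** (Pollard 1991) *If random convex functions on $\mathbb R^m$ converge pointwise in probability to a finite nonrandom function, then they converge uniformly in probability on compact sets.*

**Lemma 3** (see Tsybakov 2009, Chap. 2) *Let $P_0,P_1$ be at total variation distance at most $1/2$, and let $|\psi_0-\psi_1|\ge2\delta$. Then every estimator satisfies $\max_jP_j(|\tilde\psi-\psi_j|\ge\delta)\ge1/4$. The total variation distance is at most $\frac12\sqrt{\chi^2}$, and $1+\chi^2$ is multiplicative over product measures.*

For the next lemma, let $(a,\nu),(a',\nu')\in\mathcal P$ with $\inf\operatorname{supp}\nu=\inf\operatorname{supp}\nu'=0<\tau$. Choose $s_i>0$ such that
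$$s_i/\ln(2+|i|)\to\infty,\qquad\sum_is_i(a_{i-j}+a'_{i-j})<\infty\quad\text{for all }j.$$
This is possible because countably many summable arrays remain summable after multiplication by one array that tends to infinity slowly enough.

Let $\nu_t$ be the probability law proportional to $e^{-tx}\nu(dx)$. For finite $S\subset\mathbb Z^d$, put $t_j=\sum_{i\notin S}s_ia_{i-j}$. Under $Q_S$, let the $\varepsilon_j$ be independent with laws $\nu_{t_j}$, and let $T=a*\varepsilon$. Define $Q'_S$ in the same way from $(a',\nu')$.

**Lemma 4** *(a) Under $Q_S$, both $\varepsilon$ and $T$ belong to $c_0$ a.s. The support of $\varepsilon$ in $c_0$ is $\{g\in c_0:g_j\in\operatorname{supp}\nu\text{ for all }j\}$. The support of $T$ is the closure of the image of this set under $g\mapsto a*g$.*

*(b) If the two models give the same law to $(Y_i)$, then the conditional law of $\bar T=(T_i)_{i\notin S}$ given $\|\bar T\|<\tau$ is the same under $Q_S$ and $Q'_S$.*

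*Proof of Lemma 4* For $\Lambda\subset S^c$, put $t_j^\Lambda=\sum_{i\in\Lambda}s_ia_{i-j}$. Construct $\varepsilon_j^\Lambda$ with law $\nu_{t_j^\Lambda}$ by applying quantile functions to a single array of independent uniform variables. Let $T^\Lambda=a*\varepsilon^\Lambda$.

The law $\nu_t$ is continuous and stochastically decreasing in $t$. So $T^\Lambda$ decreases as $\Lambda$ grows. Along finite sets $\Lambda\uparrow S^c$, dominated convergence gives $T_i^\Lambda\downarrow T_i^{S^c}$ a.s. The limit has the law of $T$ under $Q_S$.

For finite $\Lambda$, the law of $\varepsilon^\Lambda$ has density proportional to $\exp(-\sum_{i\in\Lambda}s_iT_i)$ with respect to the original law. In particular, for $\eta>0$,
$$P(T_i^{\{i\}}\ge\eta)\le e^{-s_i\eta/2}/F(\eta/2).$$
The right side is summable in $i$. Since $T_i^\Lambda\le T_i^{\{i\}}$ for $i\in\Lambda$, the Borel–Cantelli lemma gives
$$\sup_{\Lambda\ni i}T_i^\Lambda\to0\quad\text{a.s. as }|i|\to\infty.\tag{15}$$
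As $0\le\varepsilon_j\le T_j$, both arrays belong to $c_0$ under $Q_S$. Independence gives the support of $\varepsilon$, and continuity of $g\mapsto a*g$ gives that of $T$. This proves (a), and also shows that $Q_S(\|\bar T\|<\tau)>0$.

Let $\psi$ be a bounded continuous function of finitely many coordinates in $S^c$. For every finite $\Lambda\subset S^c$ containing these coordinates,
$$E\big[\psi(T^\Lambda)\mid T_i^\Lambda<\tau,\ i\in\Lambda\big]=\frac{E\big[\psi(Y)\prod_{i\in\Lambda}e^{-s_iY_i}I(Y_i<\tau)\big]}{E\big[\prod_{i\in\Lambda}e^{-s_iY_i}I(Y_i<\tau)\big]}.$$
The right side depends only on the censored law. By (15) and the monotone convergence of each coordinate, the indicator of the conditioning event converges a.s. to $I(\sup_{i\notin S}T_i^{S^c}<\tau)$. The left side thus tends to $E_{Q_S}[\psi(\bar T)\mid\|\bar T\|<\tau]$. The coordinates generate the Borel sets of $c_0$, so (b) follows. □

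It remains to define $\hat\pi$. As in Chernozhukov and Hong (2002), we fit a convex criterion on a region where the censoring has no effect.

Put $\tilde X_i=(1,X_i)$. Enumerate the pairs $(D,\theta)$, where $\theta>0$ is rational and $D$ is a bounded open rational box with closure in $(-\infty,\tau)^\ell$. Call a pair admissible if $D$ contains some $X_i$ with $\ell\le i<n$, and the equation
$$\sum_{\ell\le i<n}I(X_i\in D)\{(\beta\cdot\tilde X_i-Y_{i+1})_+-\theta\}\tilde X_i=0\tag{16}$$
has a solution with $\beta\cdot\tilde X_i\le\tau$ for all these $X_i\in D$. For the first admissible pair, take such a solution of least norm. Let $\hat\pi$ be its last $\ell$ coordinates.

**Lemma 5** *Under (B1) and $E\varepsilon_0^2<\infty$, we have $P(\max X_0<\tau)>0$ and $\hat\pi-\pi=O_P(n^{-1/2})$.*

*Proof of Lemma 5* Almost surely, only pairs with $P(X_0\in D)>0$ are ever admissible. Fix such a pair. Under the constraint $\beta\cdot\tilde X_i\le\tau$, replacing $Y_{i+1}$ by $T_{i+1}$ does not change (16). The solutions in question are therefore exactly those minimizers of the convex function
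$$M_n(\beta)=\sum_{\ell\le i<n}I(X_i\in D)\big\{\tfrac12(\beta\cdot\tilde X_i-T_{i+1})_+^2-\theta\,\beta\cdot\tilde X_i\big\}$$
that satisfy the constraint.

Define $u_\theta$ by $E(u_\theta-\varepsilon_0)_+=\theta$, and put $\beta_0=(u_\theta,\pi)$. The gradient of $M_n$ at $\beta_0$ is a square integrable martingale, so $G_n=n^{-1/2}\nabla M_n(\beta_0)=O_P(1)$. By (A1) and the ergodic theorem, for every $v$,
$$M_n(\beta_0+n^{-1/2}v)-M_n(\beta_0)-v\cdot G_n\ \xrightarrow{P}\ \tfrac12P(\varepsilon_0<u_\theta)\,E\big[I(X_0\in D)(v\cdot\tilde X_0)^2\big].$$
This quadratic form is positive definite, because (A1) implies that $(T_0,\ldots,T_{1-\ell})$ gives no mass to hyperplanes. By Lemma 2 and convexity, minimizers exist with probability tending to one, and all of them are within $O_P(n^{-1/2})$ of $\beta_0$.

Now choose $u\in\operatorname{supp}\nu$ and $\eta>0$ with $Au+3\eta<\tau$. Every small box $D$ around $(Au,\ldots,Au)$ has $P(X_0\in D)>0$, as one sees by holding sufficiently many recent innovations near $u$. For small $\theta$ we have $u_\theta\le u+\eta$. Since $u+Au\sum\pi_j=Au$, a sufficiently small box satisfies $u_\theta+\pi\cdot x<\tau-\eta$ for all $x\in D$.

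This pair is admissible with probability tending to one. Only finitely many pairs precede it, and the lemma follows. □
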